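\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\RG}{\mathsf{R}_{\mathrm{G}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\set}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Worst-Case Property of Gaussian Noise for Arbitrary Sets of Weak Signals, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian noise is the worst noise of a given variance for Gaussian inputs, but not for general signal sets. We prove that it is nearly the worst for every signal set whose amplitude per observation is small, uniformly in the number and dimension of the observations. The noise has zero mean and a known covariance bound. Its law is otherwise unknown and may depend on the signal. For independent noise, one estimator has sub-Gaussian tails and attains the Gaussian minimax squared error, up to factors in the risk and in the noise variance that tend to one as the amplitude vanishes. For martingale noise, a similar comparison holds for the error probability of every code, up to a logarithmic factor. As an application, heavy tails leave the minimax risk of a mean vector in any star-shaped set unchanged to first order, provided that the sample size grows and the Gaussian risk is negligible compared with the noise variance. We also treat regression with bounded coefficients and an isotropic design of bounded kurtosis, and the reliability function at low signal-to-noise ratio. No claim of computational efficiency is made.
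\end{abstract}

\section{Introduction}

Among additive noises of a given variance, the Gaussian one minimizes capacity \cite{Shannon,DC}. The Gaussian capacity can be reached without knowing the noise law \cite{Lapidoth}, and the worst-case property extends to networks \cite{SA}. These results rely on the freedom to design the input. For a prescribed signal set the property is false, already for binary signals \cite{SV}.

In statistics the signal set is always prescribed: it consists, say, of the sparse vectors or the low-rank matrices. Much is known about exact minimax constants in Gaussian noise (see, e.g., \cite{DJHS,SC}). With only a finite variance, the Gaussian rates are known to be attainable up to constant factors for an unconstrained mean \cite{LM} and, recently, under star-shaped constraints \cite{PPN}. Sharp Gaussian constants have been obtained for an unconstrained mean on the line \cite{Catoni,PZ} and in very high dimension \cite{LV}; see \cite{CG,GHP} for other dimensions. We know of no result that transfers the Gaussian constant for a general parameter set.

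For two signals, Nishiyama and Sason \cite[Theorem~2]{NS} found the least relative entropy that is compatible with given means and variances. They write the relative entropy as an integral of $\chi^2$-divergences (see also \cite{Audenaert,MMS}), and bound the integrand by the Hammersley--Chapman--Robbins inequality. For equal variances and nearby means, their bound agrees to first order with the Gaussian relative entropy. We show that this agreement persists, at the level of risks and error exponents, for arbitrary sets of weak signals in arbitrary dimension.

This is not a consequence of Gaussian approximation. Asymptotic equivalence \cite{GN} and channel universality \cite{KXZ} concern a fixed and regular noise law. Under a moment constraint alone, it can be impossible to process the observations into approximately Gaussian ones, however weak the signals are (see Example~\ref{ex:lecam}).

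\subsection{Paper Contributions}

Theorem~\ref{thm:div} bounds from below a combination of relative entropies among many distributions, in terms of their means and a common bound on their second moments.

The main result is Theorem~\ref{thm:est}. Let $\Theta$ be any signal set of amplitude at most $A$, let the noise vectors be independent with covariances at most $\sigma^2 I$, and let $A^2\le\eps^3\sigma^2$ with $\eps\le\frac1{10}$. Write $\RG(\Theta,v)$ for the minimax squared error in Gaussian noise of variance $v$. Then a single estimator satisfies, for every $\delta\in(0,1)$ and with probability at least $1-\delta$,
\begin{align}\label{eq:intro}
\|\hat\theta-\theta\|^2\le(1+7\eps)\,\RG\bigl(\Theta,(1+3\eps)\sigma^2\bigr)+\frac{3\sigma^2}{\eps^3}\log\frac1\delta ,
\end{align}
and its mean squared error is at most the first term. A second estimator brings the coefficient of $\log\frac1\delta$ close to the Gaussian value $2\sigma^2$, at the price of a larger first term. No convexity, entropy or dimension condition is imposed on $\Theta$.

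Theorem~\ref{thm:code} compares error probabilities code by code, and it allows martingale noise. For antipodal codes it also shows, at every signal-to-noise ratio, that the two-point pair of \cite{NS} is the worst noise up to a factor of~$4$.

Theorem~\ref{thm:app} applies the main result to constrained means and to regression. In particular, the minimax risk of a mean in any star-shaped set is asymptotic to the Gaussian one, whenever the sample size grows and the latter risk is $o(\sigma^2)$ (Corollary~\ref{cor:mean}). Corollary~\ref{cor:rel} determines the worst-case reliability function at low signal-to-noise ratio, to first order and at all positive rates.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the comparison theorems and shows their limits. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:proofs} contains all but the short proofs.

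\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. We write $D(\cdot\|\cdot)$ for relative entropy, $Y_i^j=(Y_i,\ldots,Y_j)$, $Y^j=Y_1^j$, and $\mmse(X|S)=\E\|X-\E[X|S]\|^2$. The letter $N$ denotes a standard Gaussian vector that is independent of everything else.

\begin{definition}\label{def:amp}
A \emph{signal} is a vector $\theta=(\theta_1,\ldots,\theta_n)\in(\Reals^d)^n$. A non-empty set $\Theta$ of signals has \emph{amplitude at most $A$} if it lies in a product of $n$ closed balls of radius $A>0$. In proofs we translate these balls to the origin.
\end{definition}

\begin{definition}
Fix $\sigma>0$. We denote by $\set{M}(\theta)$ the set of laws of $Y=(Y_1,\ldots,Y_n)$ under which, almost surely and for all $i$,
\begin{align}
\E[Y_i\,|\,Y^{i-1}]=\theta_i,\qquad \mathrm{Cov}(Y_i\,|\,Y^{i-1})\preceq\sigma^2I.
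\end{align}
The set of product laws in $\set{M}(\theta)$ is denoted by $\set{I}(\theta)$.
\end{definition}

\begin{definition}
The \emph{Gaussian} and the \emph{finite-variance minimax risks} are
\begin{align}
\RG(\Theta,v)&:=\inf_{\hat\theta}\,\sup_{\theta\in\Theta}\E\|\hat\theta(\theta+\sqrt v\,N)-\theta\|^2,\\
\mathsf{R}(\Theta,\sigma^2)&:=\inf_{\hat\theta}\,\sup_{\theta\in\Theta}\,\sup_{Q\in\set{I}(\theta)}\E_Q\|\hat\theta(Y)-\theta\|^2 .
\end{align}
\end{definition}

Clearly $\RG(\Theta,\sigma^2)\le\mathsf{R}(\Theta,\sigma^2)$. A set is \emph{star-shaped} if it has a point, its center, whose segment to every other point stays in the set. Contracting such a set towards its center maps it into itself, so
\begin{align}\label{eq:star}
\RG(\Theta,tv)\le t\,\RG(\Theta,v),\qquad t\ge1 .
\end{align}

Let $W$ take finitely many values, and let $X$ be a vector-valued function of $W$. The function $J(t)=I(W;\sqrt tX+N)$ satisfies \cite{GSV}
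\begin{align}\label{eq:immse}
J'(t)=\tfrac12\,\mmse(X\,|\,\sqrt tX+N).
\end{align}
The right side is non-increasing in $t$. Hence $J$ is concave, and
\begin{align}\label{eq:gauss}
J(t)\le\tfrac t2\,\E\|X-\E X\|^2 .
\end{align}
For any $Y^n$ and $Z^n$ jointly distributed with $W$, the chain rule gives
\begin{align}\label{eq:tele}
I(W;Y^n)-I(W;Z^n)=\sum_{i=1}^n\Bigl[I(W;Y_i\,|\,Y^{i-1},Z_{i+1}^n)-I(W;Z_i\,|\,Y^{i-1},Z_{i+1}^n)\Bigr].
\end{align}
This is the usual way to tensorize the channel orders of K\"orner and Marton \cite{KM}.

\section{Relations Between Finite-Variance Noise and Gaussian Noise}\label{sec:main}

\subsection{A Divergence Inequality for Many Distributions}

\begin{theorem}\label{thm:div}
Let $U$ be a random variable. Let $\{Q_u\}$, $\{P_u\}$ and $\bar P$ be probability measures on $\Reals^d$ with jointly measurable densities $q_u$, $p_u$ and $\bar p$ with respect to a $\sigma$-finite measure $\nu$. Suppose that $\int yy^{\mathsf T}\dd Q_u\preceq bI$ for all $u$, where $b>0$. Let $m_u$ be the mean of $Q_u$, and let $V:=\E\|m_U-\E m_U\|^2$. Then, for all $\alpha\in(0,1)$,
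\begin{align}
-\log\int\bigl(\E\,q_U^\alpha\bigr)^{1/\alpha}\dd\nu&\ge\frac{(1-\alpha)V}{2b},\label{eq:E0}\\
\E\,D(P_U\|\bar P)+\frac{\alpha}{1-\alpha}\,\E\,D(P_U\|Q_U)&\ge\frac{\alpha V}{2b}.\label{eq:div}
\end{align}
In particular, if $Y$ has law $Q_u$ given $U=u$, then
\begin{align}\label{eq:MI}
I(U;Y)\ge\frac V{2b}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:div}.
\end{IEEEproof}

\begin{remark}
No moment condition is placed on $P_u$ or $\bar P$. This matters because they will be exponential tilts of the true laws, whose variances we cannot control. For two distributions that both satisfy moment constraints, the exact bounds are in \cite{NS} for the relative entropy and in \cite{Nishiyama} for $\alpha$-divergences.
\end{remark}

\subsection{Estimation over an Arbitrary Signal Set}

\begin{theorem}\label{thm:est}
Let $0<\eps\le\frac1{10}$, and let $\Theta\subset(\Reals^d)^n$ have amplitude at most $A$, where $A^2\le\eps^3\sigma^2$. Let $(r,\tau)$ be either of the following pairs:
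\begin{align}
r&=(1+7\eps)\,\RG\bigl(\Theta,(1+3\eps)\sigma^2\bigr), &\tau&=3\sigma^2/\eps^3;\label{eq:pairA}\\
r&=3\,\RG\bigl(\Theta,4\sigma^2/\eps^2\bigr), &\tau&=2(1+4\eps)\sigma^2.\label{eq:pairB}
\end{align}
Then there is an estimator $\hat\theta$, with values in the product of balls of Definition~\ref{def:amp}, such that
\begin{align}\label{eq:main}
\E_Q\exp\Bigl(\frac{\|\hat\theta(Y)-\theta\|^2-r}{\tau}\Bigr)\le1\qquad\text{for all }\theta\in\Theta,\ Q\in\set{I}(\theta).
\end{align}
Consequently $\E_Q\|\hat\theta-\theta\|^2\le r$, and $Q\bigl[\|\hat\theta-\theta\|^2>r+\tau\log\frac1\delta\bigr]\le\delta$ for all $\delta\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:est}.
\end{IEEEproof}

\begin{corollary}\label{cor:star}
If $\Theta$ is star-shaped and has amplitude at most $A$, where $A^2\le10^{-3}\sigma^2$, then
\begin{align}
\RG(\Theta,\sigma^2)\le\mathsf{R}(\Theta,\sigma^2)\le\bigl(1+13\,(A/\sigma)^{2/3}\bigr)\,\RG(\Theta,\sigma^2).
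\end{align}
\end{corollary}
\begin{IEEEproof}
Take $\eps=(A/\sigma)^{2/3}$ in \eqref{eq:pairA}. Then use \eqref{eq:star} and $(1+7\eps)(1+3\eps)\le1+13\eps$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:est} also applies to any amplitude, with $\eps=\frac1{10}$ and $\sigma^2$ replaced by $\max\{\sigma^2,10^3A^2\}$. The estimator comes from a minimax argument, and it depends on $\Theta$, $\sigma$ and $\eps$. We do not claim that the powers of $\eps$ are optimal.
\end{remark}

\subsection{Decoding an Arbitrary Code}

A code assigns a signal $\theta(w)$ to each message $w$ in a finite set $\set{W}$. A channel is \emph{admissible} if, for each $w$, its output law belongs to $\set{M}(\theta(w))$. Thus the noise may depend on the code, on the message and on the past outputs.

\begin{theorem}\label{thm:code}
\begin{enumerate}[a)]
\item Let the code have amplitude at most $A$, and let $v>\sigma^2+A^2$. For every admissible channel and every law of the message $W$,
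\begin{align}\label{eq:capable}
I(W;Y)\ge I\bigl(W;\theta(W)+\sqrt v\,N\bigr).
\end{align}
Let $P_{\mathrm G}>0$ be the least average error probability of the code in Gaussian noise of variance $v$. Then one randomized decoder has average error probability at most
\begin{align}\label{eq:Pe}
P_{\mathrm G}\,\log\frac{\mathrm e\,|\set{W}|}{P_{\mathrm G}}
\end{align}
on every admissible channel.
\item Let $d=1$ and $\theta_i(w)\in\{\pm A\}$, and put $b=\sigma^2+A^2$. The binary symmetric channel (BSC) with outputs $\pm\sqrt b$ and crossover probability $\frac12(1-A/\sqrt b)$ is admissible. For every deterministic decoder of this BSC there is a decoder whose error probability, for each message and on each admissible channel, is at most four times as large.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:code}.
\end{IEEEproof}

The two output laws of this BSC form the extremal pair of \cite[Theorem~2]{NS} for means $\pm A$ and equal variances $\sigma^2$.

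\subsection{Limits of the Comparison}

\begin{example}
Some inflation of the variance is necessary. Let $\Theta=\{\pm(A,\ldots,A)\}$. On the BSC of Theorem~\ref{thm:code}, the least error probability and the minimax risk both decay in $n$ with exponent $\frac12\log(1+A^2/\sigma^2)$. In Gaussian noise of variance $v$, the exponent is $A^2/(2v)$. A comparison that holds for all signal sets therefore requires
\begin{align}
v\ge\frac{A^2}{\log(1+A^2/\sigma^2)}.
\end{align}
The right side is $\sigma^2+\frac12A^2+O(A^4/\sigma^2)$ for weak signals, and its ratio to $\sigma^2$ is unbounded for strong ones.
\end{example}

\begin{example}\label{ex:lecam}
Let $\sigma=1$, and consider the signals $0$ and $\frac{t}{\sqrt n}(1,\ldots,1)$, where $t=0.1$. Under the first, let $Y=0$. Under the second, let the $Y_i$ be independent, equal to $\sqrt n/t$ with probability $t^2/n$ and to $0$ otherwise. The probabilities of any event under these two laws differ by at most $t^2=0.01$. In Gaussian noise they can differ by more than $0.039$, for every $n$. So the Gaussian experiment cannot be approximately simulated from $Y$, although the amplitude tends to zero.
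\end{example}

\section{Applications}\label{sec:app}

\subsection{Application of Theorem~\ref{thm:est}: Constrained Means and Linear Regression}

Repeated observations permit a rough preliminary estimate, after which the signal is weak. Let $\set{K}\subset\Reals^d$ be star-shaped, let $\mu\in\set{K}$ be unknown, and put
\begin{align}
r_n:=\RG(\set{K},\sigma^2/n).
\end{align}
We consider two models.
\begin{enumerate}[i)]
\item \emph{Location.} The vectors $Y_1,\ldots,Y_n$ are independent, with mean $\mu$ and covariances at most $\sigma^2I$. The set $\set{K}$ may be unbounded. Put $\kappa=\Lambda=1$.
\item \emph{Regression.} The pairs $(X_i,Y_i)\in\Reals^d\times\Reals$ are independent, with $\E[Y_i|X_i]=\langle X_i,\mu\rangle$ and $\mathrm{Var}(Y_i|X_i)\le\sigma^2$. The design satisfies $\E X_iX_i^{\mathsf T}=I$ and $\E\langle X_i,x\rangle^4\le\kappa\|x\|^4$ for all $x$. The set $\set{K}$ is bounded. Put $\Lambda=\kappa\bigl(1+\kappa\,\mathrm{diam}(\set{K})^2/\sigma^2\bigr)$.
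\end{enumerate}

\begin{theorem}\label{thm:app}
There is a universal constant $C$ such that the following holds in both models. Let $0<\eps\le\frac1{10}$, $0<\delta\le\frac14$ and $L=\log\frac2\delta$, and assume that
\begin{align}\label{eq:cond}
C\Lambda\Bigl(\frac{r_n}{\sigma^2}+\frac Ln\Bigr)\le\eps^4 .
\end{align}
Then there are estimators $\hat\mu_1$ and $\hat\mu_2$, depending only on $\set{K},\sigma,\kappa,n,\eps,\delta$ and the data, such that each of the bounds
\begin{align}
\|\hat\mu_1-\mu\|^2&\le(1+C\eps)\,r_n+\frac{C\sigma^2L}{\eps^3n},\label{eq:app1}\\
\|\hat\mu_2-\mu\|^2&\le(1+C\eps)\,\frac{2\sigma^2L}{n}+\frac{C\,r_n}{\eps^2}\label{eq:app2}
\end{align}
holds with probability at least $1-\delta$. Moreover,
\begin{align}\label{eq:app3}
\E\|\hat\mu_1-\mu\|^2\le(1+C\eps)\,r_n+C\sigma^2\delta^2 .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:app}.
\end{IEEEproof}

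\begin{corollary}\label{cor:mean}
In the location model let $n\to\infty$, while $d$, $\sigma$ and the star-shaped set $\set{K}$ vary arbitrarily. If $r_n/\sigma^2\to0$, then the minimax mean squared error is $(1+o(1))\,r_n$.
\end{corollary}
\begin{IEEEproof}
Gaussian noise gives the lower bound $r_n$. If $\mathrm{diam}(\set{K})<\sigma/\sqrt n$, apply Corollary~\ref{cor:star} to the signals $(\mu,\ldots,\mu)$ and average the $n$ components of the estimate. Otherwise $\set{K}$ contains a segment of length $\sigma/(3\sqrt n)$, and testing between its endpoints shows that $r_n\ge c\sigma^2/n$ for a universal $c>0$. Now use \eqref{eq:app3} with $\delta=1/n$, and let $\eps\to0$ slowly enough for \eqref{eq:cond} to hold.
\end{IEEEproof}

\begin{example}
For the $k$-sparse vectors in $\Reals^d$, one has $r_n=(2+o(1))\,\sigma^2k\log(d/k)/n$ as $k\to\infty$ and $k/d\to0$ \cite{DJHS}. Suppose that $k\log(d/k)=o(n)$ and $\log\frac1\delta=o(k\log(d/k))$. By \eqref{eq:app1}, the squared error
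\begin{align}
(2+o(1))\,\frac{\sigma^2k\log(d/k)}{n}
\end{align}
is attained with probability $1-\delta$ in the location model. It is also attained in regression, if $\kappa$ and $\|\mu\|/\sigma$ are bounded by known constants. This is the constant obtained in \cite{SC} for Gaussian design and Gaussian noise. Here the design has four moments, and the noise has two and may depend on the design.
\end{example}

\begin{remark}
For $\set{K}=\Reals^d$, the first terms of \eqref{eq:app1} and \eqref{eq:app2} are those of the Gaussian sample mean, so their constants cannot be improved in general. In particular, \eqref{eq:app2} is free of the Jung factor discussed in \cite{GHP}. When $r_n$ and $\sigma^2L/n$ are comparable, these two bounds give the Gaussian order but not the Gaussian constant.
\end{remark}

\subsection{Application of Theorem~\ref{thm:code}: The Reliability Function}

Let $d=1$. Among codes with at least $\mathrm e^{nR}$ messages and $\|\theta(w)\|^2\le nA^2$, and among all decoders, let $P_n$ be the infimum of the worst average error probability over admissible channels. Put $E(R):=\limsup_n\frac1n\log\frac1{P_n}$. For $c>0$, define
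\begin{align}
E_c(R):=\max_{0\le\rho\le1}\Bigl\{\frac{\rho\,c}{1+\rho}-\rho R\Bigr\}=
\begin{cases}
c/2-R,&0<R\le c/4,\\
(\sqrt c-\sqrt R)^2,&c/4\le R\le c,\\
0,&R\ge c.
\end{cases}
\end{align}
This is the reliability function of the infinite-bandwidth Gaussian channel of capacity $c$ \cite{Wyner}, \cite[Section~8.2]{Gallager}.

\begin{corollary}\label{cor:rel}
Let $c_1=\frac{A^2}{2(\sigma^2+A^2)}$ and $c_2=\frac{A^2}{2\sigma^2}$. For all $R>0$,
\begin{align}
E_{c_1}(R)\le E(R)\le E_{c_2}(R).
\end{align}
Hence $E(xc_2)/c_2\to E_1(x)$ for each $x>0$ as $A/\sigma\to0$. If the codes are restricted to the symbols $\pm A$, then the reliability function equals that of the BSC in Theorem~\ref{thm:code}, for all $R$, $A$ and $\sigma$.
\end{corollary}
\begin{IEEEproof}
The last claim follows from Theorem~\ref{thm:code}b). For this BSC with equiprobable inputs, \eqref{eq:E0} with $\alpha=1/(1+\rho)$ says that Gallager's function satisfies $E_0(\rho)\ge\rho c_1/(1+\rho)$. The random coding bound \cite[Section~5.6]{Gallager} then gives the lower bound. The upper bound holds because Gaussian noise is admissible, and a code of length $n$ can be sent in time $n$ over the infinite-bandwidth channel of capacity $c_2$ with the same error probability.
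\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:div}}\label{pf:div}

Let $w_\alpha$ be the probability density on $(0,1)$ that is proportional to $s^\alpha(1-s)^{1-\alpha}$. For $x,y\ge0$, with $0/0:=0$,
\begin{align}\label{eq:beta}
\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}=\frac{\alpha(1-\alpha)}2\int_0^1\frac{(x-y)^2}{(1-s)x+sy}\,w_\alpha(s)\dd s .
\end{align}
By homogeneity and continuity, it suffices to check this for $y=1$ and $x>0$. Both sides and their first derivatives vanish at $x=1$. Their second derivatives agree by Euler's integral
\[
\int_0^1\bigl((1-s)x+s\bigr)^{-3}\,w_\alpha(s)\dd s=x^{\alpha-2}.
\]
Identity \eqref{eq:beta} is a case of the classical representation of operator convex functions (see \cite{CRS}). After division by $1-\alpha$, its limit as $\alpha\to1$ gives the integral formula for the relative entropy in \cite{NS}.

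Let $g:=(\E\,q_U^\alpha)^{1/\alpha}$ and $Z:=\int g\dd\nu$. By Jensen's inequality $g\le\E\,q_U$, so $\int yy^{\mathsf T}g\dd\nu\preceq bI$. Put $c:=\int y\,g\dd\nu$. For each unit vector $e$, the Cauchy--Schwarz inequality gives
\begin{align}
\langle e,m_u-c\rangle^2=\Bigl(\int\langle e,y\rangle\,(q_u-g)\dd\nu\Bigr)^2\le b\int\frac{(q_u-g)^2}{(1-s)q_u+sg}\dd\nu .
\end{align}
The right side thus also bounds $\|m_u-c\|^2$. Since $\E[q_U^\alpha]\,g^{1-\alpha}=g$, identity \eqref{eq:beta} yields
\begin{align}
\alpha(1-Z)=\E\int\bigl[\alpha q_U+(1-\alpha)g-q_U^\alpha g^{1-\alpha}\bigr]\dd\nu\ge\frac{\alpha(1-\alpha)}{2b}\,\E\|m_U-c\|^2 .
\end{align}
As $\E\|m_U-c\|^2\ge V$ and $-\log Z\ge1-Z$, this proves \eqref{eq:E0}.

The next step is the standard variational bound for the R\'enyi divergence \cite{EH}. By Jensen's inequality,
\[
\alpha D(P_u\|Q_u)+(1-\alpha)D(P_u\|\bar P)\ge-\log\int q_u^\alpha\,\bar p^{1-\alpha}\dd\nu .
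\]
By the inequalities of Jensen and H\"older, the average of the right side over $u$ is at least
\[
-\log\int g^\alpha\,\bar p^{1-\alpha}\dd\nu\ge-\alpha\log Z.
\]
Dividing by $1-\alpha$ and using \eqref{eq:E0} gives \eqref{eq:div}. For \eqref{eq:MI}, take $P_u=Q_u$ and $\bar P=\E\,Q_U$, and let $\alpha\to1$.

\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}

We first bound the estimation error under an arbitrary change of measure, in terms of the relative entropy of that change. This is in the spirit of Marton's transportation method \cite{Marton}.

\begin{lemma}\label{lem:transport}
Let $a>0$ and $b=1+a$. For each $w$ in a finite set, let $\theta(w)$ be a signal with $\|\theta_i(w)\|^2\le a$ for all $i$. Let $Q_w=\prod_iQ_{w,i}$, where $Q_{w,i}$ is supported on a fixed countable subset of $\Reals^d$, has mean $\theta_i(w)$, and satisfies $\int yy^{\mathsf T}\dd Q_{w,i}\preceq bI$. Let $P$ be any law of $(W,Y)$ such that
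\[
\Delta:=\sum_wP_W(w)\,D(P_{Y|W=w}\|Q_w)<\infty,
\]
and write $\theta=\theta(W)$. Let $\alpha_1,\alpha_2\in(0,1)$, let $p_0,\eta,s>0$ satisfy $p_0+\eta+s=1$, and put
\[
K:=b\,\Bigl(\frac1s+\frac1{\alpha_2\eta}\Bigr)\,\mathrm e^{a/s},\qquad t_0:=\frac{\alpha_1p_0}{b^2}.
\]
Then, under $P$,
\begin{align}\label{eq:transport}
\mmse(\theta\,|\,Y)\le K(s+a)\,\mmse\bigl(\theta\,|\,\sqrt{t_0}\,\theta+N\bigr)+2\max\Bigl\{\frac{K\alpha_1}{1-\alpha_1},\,\frac b{\eta(1-\alpha_2)}\Bigr\}\,\Delta .
\end{align}
\end{lemma}

The proof trades Gaussian observations for the actual ones, in random order. It does not track the total information about $W$, since $Y$ may reveal much that is useless for estimating $\theta$. It tracks instead the information that a few further Gaussian observations would still add.

\begin{IEEEproof}
\emph{Step 1: The interpolation.} Let $G=\theta+N$. Assign each index $i$, independently, to a set $\set{A}$, $\set{B}$ or $\set{C}$ with probability $p$, $q$ or $z$, respectively, and otherwise to none of them. Information quantities are computed for fixed sets, and $\E$ then averages over the sets. Let $\set{A}_i,\set{B}_i,\set{C}_i$ be the three sets with $i$ removed, and put $S_i=(Y_{\set{A}_i},G_{\set{B}_i})$ and $U_i=G_{\set{C}_i}$. Define
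\begin{align*}
\Phi(p,q,z)&:=\E\,I(W;G_{\set{C}}\,|\,Y_{\set{A}},G_{\set{B}}),\\
M(p,q)&:=\sum_{i=1}^n\E\,\mmse(\theta_i\,|\,S_i),\\
\Delta(p)&:=\E\,\Delta_{\set{A}},\qquad \Delta_{\set{A}}:=\sum_wP_W(w)\,D\Bigl(P_{Y_{\set{A}}|W=w}\,\Big\|\,\prod_{i\in\set{A}}Q_{w,i}\Bigr).
\end{align*}
The function $M$ is non-increasing in each variable, and
\begin{align}\label{eq:Mfacts}
\sum_i\E\,\mmse(\theta_i\,|\,S_i,U_i)=M(p,q+z),\qquad \mmse(\theta\,|\,Y)\le M(p,0).
\end{align}
The function $\Delta(p)$ is non-decreasing, with $\Delta(0)=0$ and $\Delta(1)=\Delta$.

The expectation of any function $F$ of the three sets is a polynomial in $(p,q,z)$, and
\begin{align}\label{eq:russo}
\partial_p\,\E F=\sum_i\E\bigl[F(\set{A}_i\cup\{i\},\set{B}_i,\set{C}_i)-F(\set{A}_i,\set{B}_i,\set{C}_i)\bigr].
\end{align}
The corresponding formulas hold for $\partial_q$ and $\partial_z$. Such derivatives are familiar from EXIT functions \cite{AKB}.

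\emph{Step 2: Three inequalities.} By \eqref{eq:russo} and the chain rule, $\partial_z\Phi=\sum_i\E\,I(W;G_i\,|\,S_i,U_i)$. Given $W$, the second-moment matrix of $G_i$ is at most $bI$. So \eqref{eq:MI}, applied conditionally on $(S_i,U_i)$, gives $\partial_z\Phi\ge M(p,q+z)/(2b)$. Integrating over $z\in[0,s]$ yields
\begin{align}\label{eq:one}
M(p,q+s)\le\frac{2b}s\,\Phi(p,q,s).
\end{align}
From now on $z=s$. Expanding $I(W;U_i,G_i\,|\,S_i)$ in two ways, and then using \eqref{eq:gauss} and \eqref{eq:MI}, gives
\begin{align}
-\partial_q\Phi&=\sum_i\E\bigl[I(W;G_i\,|\,S_i)-I(W;G_i\,|\,S_i,U_i)\bigr]\nonumber\\
&\le\frac12M(p,q)-\frac1{2b}M(p,q+s).\label{eq:two}
\end{align}
Since $U_i$ is independent of $(S_i,Y_i)$ given $W$,
\begin{align}
-\partial_p\Phi=\sum_i\E\bigl[I(W;U_i\,|\,S_i)-I(W;U_i\,|\,S_i,Y_i)\bigr]=\sum_i\E\,I(U_i;Y_i\,|\,S_i).
\end{align}
Fix $i$ and the sets, and condition on $S_i$. We apply \eqref{eq:div} with $U=U_i$ and
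\[
P_u=P_{Y_i|S_i,U_i=u},\qquad \bar P=P_{Y_i|S_i},\qquad Q_u=\sum_wP(w\,|\,S_i,U_i=u)\,Q_{w,i}.
\]
The law $Q_u$ has mean $\E[\theta_i\,|\,S_i,U_i=u]$ and second-moment matrix at most $bI$. Now average over $S_i$. The first term of \eqref{eq:div} becomes $I(U_i;Y_i\,|\,S_i)$, and $V$ becomes $\mmse(\theta_i|S_i)-\mmse(\theta_i|S_i,U_i)$.

For the remaining term, note that $P_{Y_i|W,S_i,U_i}=P_{Y_i|W,Y_{\set{A}_i}}$, because $G$ and $Y$ are independent given $W$. The joint convexity of relative entropy and the chain rule therefore bound the average of $D(P_u\|Q_u)$ by $\Delta_{\set{A}_i\cup\{i\}}-\Delta_{\set{A}_i}$. This is where the product form of $Q_w$ is used. Summing over $i$, averaging over the sets and using \eqref{eq:russo}, we obtain for every $\alpha\in(0,1)$
\begin{align}\label{eq:three}
-\partial_p\Phi\ge\frac\alpha{2b}\bigl[M(p,q)-M(p,q+s)\bigr]-\frac\alpha{1-\alpha}\,\Delta'(p).
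\end{align}

\emph{Step 3: The starting point.} Let $J(t)=I(W;\sqrt t\,\theta+N)$ and $\widetilde J(q)=\E\,I(W;G_{\set{B}})$. Thus $\widetilde J(q)$ is the information in $G$ after each component is erased with probability $1-q$. We claim that
\begin{align}\label{eq:erase}
J(q/b)\le\widetilde J(q)\le J(q).
\end{align}
By \eqref{eq:tele}, it suffices to prove this for a single component and an arbitrary law of $W$. In that case $\widetilde J(q)=qJ(1)$. The upper bound follows from the concavity of $J$. The lower bound follows from $qJ(1)\ge qV/(2b)\ge J(q/b)$, which holds by \eqref{eq:MI} and \eqref{eq:gauss}.

Put $q_0=\alpha_1p_0/b$, so that $t_0=q_0/b$ and $q_0-t_0\le a$. By \eqref{eq:erase} and \eqref{eq:immse},
\begin{align}
\Phi_0:=\Phi(0,q_0,s)&=\widetilde J(q_0+s)-\widetilde J(q_0)\le J(q_0+s)-J(t_0)\nonumber\\
&\le\tfrac12(s+a)\,\mmse\bigl(\theta\,|\,\sqrt{t_0}\,\theta+N\bigr).\label{eq:start}
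\end{align}

\emph{Step 4: Replacing the Gaussian observations.} Follow the path $q=\alpha_1(p_0-p)/b$ for $0\le p\le p_0$. When \eqref{eq:two} is combined with \eqref{eq:three} for $\alpha=\alpha_1$, the terms in $M(p,q)$ cancel. Together with \eqref{eq:one}, this gives
\begin{align*}
\frac{\mathrm d\Phi}{\mathrm dp}=\partial_p\Phi-\frac{\alpha_1}b\,\partial_q\Phi
&\le\frac{\alpha_1a}{2b^2}\,M(p,q+s)+\frac{\alpha_1}{1-\alpha_1}\,\Delta'(p)\\
&\le\frac as\,\Phi+\frac{\alpha_1}{1-\alpha_1}\,\Delta'(p).
\end{align*}
By Gr\"onwall's inequality,
\begin{align}\label{eq:gronwall}
\Phi_1:=\Phi(p_0,0,s)\le\mathrm e^{a/s}\Bigl(\Phi_0+\frac{\alpha_1}{1-\alpha_1}\,\Delta(p_0)\Bigr).
\end{align}

\emph{Step 5: Removing the observations in $\set{C}$.} Let $q=0$ and $p_0\le p\le p_0+\eta$. By \eqref{eq:Mfacts}, the monotonicity of $M$ and \eqref{eq:one},
\[
M(p,0)-M(p,s)\ge\mmse(\theta\,|\,Y)-\frac{2b}s\,\Phi_1 .
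\]
Integrate \eqref{eq:three} over this range with $\alpha=\alpha_2$. Since $\Phi\ge0$,
\[
\frac{\alpha_2\eta}{2b}\Bigl(\mmse(\theta\,|\,Y)-\frac{2b}s\,\Phi_1\Bigr)\le\Phi_1+\frac{\alpha_2}{1-\alpha_2}\bigl(\Delta-\Delta(p_0)\bigr).
\]
Rearranging and using \eqref{eq:gronwall} gives
\[
\mmse(\theta\,|\,Y)\le2K\Phi_0+\frac{2K\alpha_1}{1-\alpha_1}\,\Delta(p_0)+\frac{2b}{\eta(1-\alpha_2)}\bigl(\Delta-\Delta(p_0)\bigr).
\]
With \eqref{eq:start}, this proves \eqref{eq:transport}.
\end{IEEEproof}

We now prove Theorem~\ref{thm:est}. By scaling, let $\sigma=1$. Put $a=2\eps^3$ and $b=1+a$.

\emph{Choice of parameters.} We show that, in the setting of Lemma~\ref{lem:transport} with all $\theta(w)\in\Theta$,
\begin{align}\label{eq:rt}
\mmse(\theta\,|\,Y)\le r+\tau\Delta .
\end{align}
The Gaussian error in \eqref{eq:transport} is at most $\RG(\Theta,v)$ for every $v\ge1/t_0$. For the pair \eqref{eq:pairA}, take $\alpha_1=\alpha_2=1-\eps$, $\eta=\eps$ and $s=\eps^2$. Then
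\begin{align}\label{eq:numA}
K(s+a)=\frac{b(1+2\eps)\mathrm e^{2\eps}}{1-\eps}\le1+7\eps,\qquad
\frac1{t_0}=\frac{b^2}{(1-\eps)(1-\eps-\eps^2)}\le1+3\eps,
\end{align}
and the coefficient of $\Delta$ is $2b\,\mathrm e^{2\eps}/\eps^3\le3/\eps^3$.

For the pair \eqref{eq:pairB}, take $p_0=s=\alpha_2=\eps$ and $\alpha_1=\eps/3$. Then $K\eps\le2.31$, so $K(s+a)\le3$ and $K\alpha_1/(1-\alpha_1)\le1$. Also $1/t_0\le4/\eps^2$, and
\begin{align}\label{eq:numB}
\frac b{\eta(1-\alpha_2)}=\frac b{(1-2\eps)(1-\eps)}\le1+4\eps .
\end{align}
The three functions of $\eps$ in \eqref{eq:numA} and \eqref{eq:numB} have non-negative Taylor coefficients and equal $1$ at zero. It is thus enough to check the bounds at $\eps=\frac1{10}$, where the values are below $1.64$, $1.26$ and $1.40$. This proves \eqref{eq:rt}.

\emph{Reduction to a countable alphabet.} Let $h=2\eps^{3/2}$. Round each real coordinate of $Y$, independently, to one of the two neighboring multiples of $h$, with probabilities that preserve its mean. The rounded components are independent, with means $\theta_i$ and second-moment matrices at most $(1+A^2+h^2/4)I\preceq bI$. It suffices to prove \eqref{eq:main} for all such product laws on the lattice $\set{Y}=(h\mathbb Z)^{dn}$. Indeed, by convexity, averaging the estimator over the rounding does not increase the left side of \eqref{eq:main}.

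\emph{The minimax step.} The maps $f$ from $\set{Y}$ to the product of balls form a convex set, which is compact under pointwise convergence. For each pair $(\theta,Q)$, the function $f\mapsto\E_Q\exp(\|f(Y)-\theta\|^2/\tau)$ is convex, and it is continuous by dominated convergence. By the minimax theorem \cite{Fan}, it suffices to treat one finitely supported prior $\pi$ on pairs $(\theta(w),Q_w)$, and to find $f$ with
\[
Z:=\sum_{w,y}\pi(w)\,Q_w(y)\exp\bigl(\|f(y)-\theta(w)\|^2/\tau\bigr)\le\mathrm e^{r/\tau}.
\]
For each $y$ of positive probability, let $f(y)$ minimize the sum over $w$ among all points of $(\Reals^d)^n$. Define the law
\[
P(w,y):=Z^{-1}\,\pi(w)\,Q_w(y)\exp\bigl(\|f(y)-\theta(w)\|^2/\tau\bigr).
\]
The gradient vanishes at the minimizer, which says that $f(y)=\E_P[\theta\,|\,Y=y]$. In particular, $f(y)$ lies in the product of balls, and $P$ has a bounded density with respect to $\pi(w)Q_w(y)$. Taking the expected logarithm of this density under $P$ gives
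\[
\log Z=\frac1\tau\,\mmse(\theta\,|\,Y)-D(P_W\|\pi)-\Delta\le\frac r\tau ,
\]
where the inequality holds by \eqref{eq:rt}. This proves \eqref{eq:main}. The two consequences follow from the inequalities of Jensen and Markov.

\subsection{Proof of Theorem~\ref{thm:code}}\label{pf:code}

\emph{Item a).} Let $Z=\theta(W)+\sqrt v\,N$ and $S=(Y^{i-1},Z_{i+1}^n)$. Given $(W,S)$, the vector $Y_i$ has mean $\theta_i(W)$ and second-moment matrix at most $vI$. By \eqref{eq:MI} and \eqref{eq:gauss},
\[
I(W;Y_i\,|\,S)\ge\frac1{2v}\,\mmse(\theta_i(W)\,|\,S)\ge I(W;Z_i\,|\,S).
\]
Now \eqref{eq:tele} gives \eqref{eq:capable}.

We pass from information to error probability as in the transfer of codes to more capable channels \cite{Sasoglu}. Let $W$ be uniform. For any probability vector, one minus its largest entry is at most its entropy. So, by \eqref{eq:capable} and Fano's inequality, the best decoder for a known channel errs with probability at most
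\begin{align}\label{eq:fano}
H(W|Y)\le H(W|Z)\le P_{\mathrm G}\log\frac{\mathrm e}{P_{\mathrm G}}+P_{\mathrm G}\log|\set{W}| .
\end{align}

To obtain a single decoder, round the outputs as in Section~\ref{pf:est}, with $h^2/4=v-\sigma^2-A^2$. Given the message and the past, each rounded output has mean $\theta_i(w)$ and second-moment matrix at most $vI$. The channels on the lattice with these two properties form a convex set, and \eqref{eq:fano} holds for each of them. The randomized decoders form a compact convex set. The error probability is affine in each argument and continuous in the decoder, so the minimax theorem gives \eqref{eq:Pe}.

\emph{Item b).} Fix a message $w$, and let $B^n$ be the output of the BSC. Then $\E B_i=\theta_i(w)$ and $B_i^2=b$, so the BSC is admissible. View its decoder as a map $g$ from $\{\pm\sqrt b\}^n$ to the standard basis $\{e_{w'}\}$ of $\Reals^{\set{W}}$. Extend $g$ to $\Reals^n$ so that it is affine in each variable. We replace one variable at a time, as in \cite{MOO}. Put
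\[
F_i(y^i):=\E\|g(y^i,B_{i+1}^n)-e_w\|^2 .
\]
This is a non-negative quadratic polynomial in $y_i$. On an admissible channel, $\E[Y_i|Y^{i-1}]=\E B_i$ and $\E[Y_i^2|Y^{i-1}]\le\E B_i^2$. Hence $\E[F_i(Y^i)\,|\,Y^{i-1}]\le F_{i-1}(Y^{i-1})$, and
\[
\E\|g(Y)-e_w\|^2\le F_0=2\,\prob[g(B^n)\ne e_w].
\]
Decode to the basis vector nearest to $g(Y)$. An error requires $\|g(Y)-e_w\|^2\ge\frac12$, so Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:app}}\label{pf:app}

We may assume that $\set{K}$ has more than one point, so that $r_n>0$. The preliminary estimate uses the classical method of pairwise tests \cite{Birge}; see \cite{LM,PPN} for related tournaments.

\begin{lemma}\label{lem:pilot}
Let $L\ge2$, $H=128\,nr_n/\sigma^2+2$ and $k=\lceil3H+2L\rceil$. Suppose that $km$ independent vectors have mean $\mu\in\set{K}$ and covariances at most $\sigma_0^2I$, and put $u^2=\max\{8r_n,\,64\sigma_0^2/m\}$. There is an estimator $\tilde\mu$, with countably many values in $\set{K}$, such that
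\begin{align}\label{eq:pilot}
\prob\bigl[\|\tilde\mu-\mu\|\ge2^{j+1}u\bigr]\le2\,\mathrm e^{-jL},\qquad j=2,3,\ldots
\end{align}
\end{lemma}
\begin{IEEEproof}
We first show that, for $t\ge\sqrt{8r_n}$, a subset of $\set{K}$ with pairwise distances in $[t,4t]$ has at most $\mathrm e^H$ points. By contracting towards the center, we may assume that $t^2=8r_n$. Observe a uniformly chosen point of the subset in Gaussian noise of variance $\sigma^2/n$. The point nearest to the posterior mean is wrong with probability at most $4r_n/t^2=\frac12$. The pairwise relative entropies are at most $64\,nr_n/\sigma^2$, so Fano's inequality proves the claim.

Let $\set{N}$ be a maximal $u$-separated subset of $\set{K}$. An open ball of radius $2^ju$ about a point of $\set{N}$ contains at most $\mathrm e^{jH}$ points of $\set{N}$. This follows by induction on $j$: take a maximal $2^{j-1}u$-separated subset of these points, and apply the claim to it.

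Split the sample into $k$ blocks of size $m$. For $c,c'\in\set{N}$, say that $c'$ \emph{defeats} $c$ if at least half of the block means are at least as close to $c'$ as to $c$. Of any two points, at least one defeats the other. Call $c$ \emph{$j$-stable} if no point at distance $2^ju$ or more defeats it. Any two $j$-stable points are thus less than $2^ju$ apart. Take the least $j\ge2$ for which a $j$-stable point exists, and let $\tilde\mu$ be the first such point in a fixed enumeration of $\set{N}$. If there is no such $j$, let $\tilde\mu$ be a fixed point of $\set{N}$.

Choose $c_0\in\set{N}$ with $\|c_0-\mu\|<u$, and let $t=\|c'-c_0\|\ge2^iu$ with $i\ge2$. A block mean that favors $c'$ deviates from $\mu$ by at least $t/4$ in the direction of $c'-c_0$. By Chebyshev's inequality, $c'$ therefore defeats $c_0$ with probability at most
\[
2^k\Bigl(\frac{16\sigma_0^2}{mt^2}\Bigr)^{k/2}\le2^{-ik}.
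\]
Hence $c_0$ fails to be $j$-stable with probability at most
\[
\sum_{i\ge j}\mathrm e^{(i+1)H}\,2^{-ik}\le\sum_{i\ge j}\mathrm e^{-iL}\le2\,\mathrm e^{-jL}.
\]
If $c_0$ is $j$-stable, then so is $\tilde\mu$, and $\|\tilde\mu-\mu\|<2^ju+u$.
\end{IEEEproof}

We now prove the theorem. Below, $C'$ denotes universal constants. For $c\in\set{K}$, put $Z_i(c)=Y_i$ in the location model, and
\[
Z_i(c)=c+X_i\bigl(Y_i-\langle X_i,c\rangle\bigr)
\]
in regression. In both cases $\E Z_i(c)=\mu$. In regression, for every unit vector $e$,
\begin{align}\label{eq:regvar}
\mathrm{Var}\langle e,Z_i(c)\rangle\le\sigma^2+\E\bigl[\langle e,X_i\rangle^2\langle X_i,\mu-c\rangle^2\bigr]\le\sigma^2+\kappa\|\mu-c\|^2 .
\end{align}

Let $n_0=\lceil\eps n\rceil$ and $n_1=n-n_0$. If $C$ is large, then \eqref{eq:cond} gives $k\le n_0\le2\eps n$. Apply Lemma~\ref{lem:pilot} to the vectors $Z_i(c)$ with $i\le km$, where $c\in\set{K}$ is fixed, $m=\lfloor n_0/k\rfloor$ and $\sigma_0^2=\Lambda\sigma^2/\kappa$. Then
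\[
u^2\le\frac{C'\Lambda\sigma^2}{\kappa\eps}\Bigl(\frac{r_n}{\sigma^2}+\frac Ln\Bigr).
\]
So, for large $C$, condition \eqref{eq:cond} ensures that $8u\le A$, where $A^2:=\eps^3\sigma^2/\kappa$. By \eqref{eq:pilot}, the event $\set{E}=\{\|\tilde\mu-\mu\|\le A\}$ fails with probability at most $2\mathrm e^{-2L}\le\delta/2$.

Condition on the first $n_0$ observations, and let
\[
\Theta=\bigl\{(x,\ldots,x):x\in\set{K},\ \|x-\tilde\mu\|\le A\bigr\}\subset(\Reals^d)^{n_1}.
\]
On $\set{E}$, the remaining vectors $Z_i(\tilde\mu)$ are independent observations of a signal in $\Theta$. By \eqref{eq:regvar}, their covariances are at most $(1+\eps^3)\sigma^2I$. Averaging the Gaussian observations and using \eqref{eq:star} shows that
\[
\RG(\Theta,v)\le n_1\,\RG(\set{K},v/n_1)\le\frac{nv\,r_n}{\sigma^2},\qquad v\ge\sigma^2 .
\]
Since $\kappa\ge1$, Theorem~\ref{thm:est} applies with the variance bound $(1+\eps^3)\sigma^2$. Let $\hat\mu_1$ and $\hat\mu_2$ be the averages of the $n_1$ components of $\hat\theta$ for the pairs \eqref{eq:pairA} and \eqref{eq:pairB}, respectively. Then $n_1\|\hat\mu_\ell-\mu\|^2\le\|\hat\theta-\theta\|^2$ for $\ell=1,2$, and $n/n_1\le1/(1-2\eps)$. The tail bound of Theorem~\ref{thm:est} at level $\delta/2$ now gives \eqref{eq:app1} and \eqref{eq:app2}.

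For \eqref{eq:app3}, the same theorem bounds the contribution of $\set{E}$ by $(1+C'\eps)\,r_n$. Off $\set{E}$, the inequality $\|\hat\mu_1-\tilde\mu\|\le A$ implies that $\|\hat\mu_1-\mu\|\le2\|\tilde\mu-\mu\|$. By \eqref{eq:pilot} and $L\ge2$, the contribution of the complement is at most
\[
8\sum_{j\ge2}4^{j+2}u^2\,\mathrm e^{-jL}\le C'u^2\,\mathrm e^{-2L}\le C'\sigma^2\delta^2 .
\]
This completes the proof.

\end{document}
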